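# Dynamic Social Choice in Large Electorates: Reachable Preferences and the Long-Run Value

Claude

*Autonomous unpublished manuscript*

## Abstract

In the social choice Markov decision processes (MDPs) of Parkes and Procaccia, one alternative is elected in each round, and the agents' rankings respond independently at random. We ask how far such a process can steer a large electorate when there is no deadline. For finitely many alternatives and agent types, we prove that the reachable distributions of preferences are generated by three kinds of elementary moves. For rational transition probabilities and a computable Lipschitz reward, we deduce that the optimal unconstrained long-run average reward converges as the electorate grows, and that both the limit and a rate of convergence are computable. No mixing assumption is needed. By contrast, the mean-field model can have a different value, and approximating that value is known to be undecidable. We also show that approximating the large-electorate value becomes undecidable when policies must be Condorcet-consistent.

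## 1 Introduction

An organization that makes collective decisions for many years also shapes the preferences of its members. How much power does this give to whoever designs the decision process, and can that power be computed?

Parkes and Procaccia [13] introduced a model in which these questions are precise. There are $n$ agents, each with a ranking of $m$ alternatives. After an alternative is elected, each agent updates its ranking according to the transition model of its type. They compute optimal discounted policies, under several axioms, in time polynomial in $n$. The degree of the polynomial grows with $m!$ and the number of types, while their motivating electorate has millions of members. One would therefore like to understand the limit of large $n$.

**Patience and the mean field.** The usual approach replaces the electorate by a distribution that evolves deterministically. For a fixed discount factor and a continuous reward this is sound [7]. For a patient designer it fails in two ways.

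First, it gives the wrong answer. Suppose that members are undecided, leaning for or against a cause, or committed for or against it. Initially all are undecided. There are three alternatives:

- A *debate* makes each undecided member lean one way or the other with equal probability.
- A *pause* makes each leaning member undecided with probability $1/2$.
- A *pledge* makes all leanings permanent.

The reward is the fraction committed for the cause. By symmetry, the mean-field value is $1/2$. In a finite electorate, however, the designer can hold a debate, pause until nobody leans against, call a pledge, and repeat. This wins over everyone in $O(n\log n)$ expected rounds, so the value is $1$ for every $n$.

Second, the mean-field problem is algorithmically unsolvable. With linear rewards it is a blind MDP, and no algorithm approximates the long-run value of all blind MDPs [12]. We are left with the following question.

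> *Which distributions of preferences can a patient designer bring about in an arbitrarily large finite electorate, and can the resulting value be computed?*

**Our results and techniques.** Theorem 5.8 answers the first part. Up to arbitrarily small error, everything the designer can achieve is a finite sequence of moves of three kinds:

1. electing one alternative;
2. a *free move*, which delivers all agents to prescribed destinations with probability one;
3. a *serial move*, which gambles on one agent at a time and restores everyone else.

For rational transition probabilities these moves form a computable finite union of polytopes.

Theorem 6.2 answers the second part, for rational transition probabilities, computable Lipschitz rewards and unconstrained policies. The optimal long-run average reward converges, uniformly over initial profiles, to a computable limit at a computable rate. It can therefore be approximated within $\varepsilon$ in time $C+\mathrm{poly}(\log n)$, where $C$ depends on the model and $\varepsilon$ but not on $n$. We give no explicit bound on $C$.

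Theorem 6.3 shows that some restriction on rewards and axioms is necessary. Approximation is undecidable under Condorcet consistency. It is also undecidable without any axiom if the designer is rewarded for electing a Condorcet winner. Both results use one type of agent, with the alternatives as part of the input.

The difficulty is that a policy may run for exponentially long and exploit subpopulations of every size. We first show that a move close to the identity is, to first order, a serial move. We then take a hypothetical counterexample to Theorem 5.8 and remove its reversible part. Among such counterexamples we choose one that occupies as many states as possible. Maximality leaves no room for new subpopulations, so the first-order analysis applies and gives a contradiction.

**Related work.** Kulkarni and Neth [11] study long-run policies in social choice MDPs from an axiomatic viewpoint. The closest technical work concerns population control, introduced by Bertrand et al. [1]. Colcombet, Fijalkow and Ohlmann [4] proved that one can decide whether, for every $n$, all $n$ agents can be brought to a target almost surely. Gimbert, Mascle and Totzke [8] showed that this problem is EXPTIME-complete. These results are qualitative, and depend only on which transitions are possible. We treat the quantitative problem, using [4] as a subroutine. Dickson's lemma, simulated agents, and the handling of agents one at a time all appear in [4, 8].

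Chatterjee, Saona and Ziliotto [3] proved that eventually periodic strategies are nearly optimal in blind MDPs. Lemma 6.1 is a variant of this fact for nonlinear rewards. Lemma 4.1 adapts the entropy argument behind conditional limit theorems [6] to controlled processes. Serial moves are reminiscent of Johansen's factorizations of stochastic matrices [10].

## 2 Preliminaries

We write $\Delta(Q)$ for the set of distributions on a finite set $Q$, viewed as row vectors, and $\mathbf 1_q$ for the point mass at $q$. The norm of a vector is its $\ell_1$ norm. The norm of a matrix is the largest norm of a row.

### 2.1 Markov decision processes

In a finite MDP the optimal long-run average reward is attained by a deterministic stationary policy. It equals the limit of $1-\gamma$ times the optimal $\gamma$-discounted value as $\gamma\to1$ [2, 15]. We may therefore use randomized, history-dependent policies to prove lower bounds.

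A *plan* is such a policy that can also stop, and that stops almost surely. The following fact is standard.

**Lemma 2.1.** *In a finite MDP with a given initial state, the laws of the final state under all plans form a polytope. For rational transition probabilities it is rational and computable.*

*Proof.* Let $s_0$ be the initial state. Consider the vectors $\mu\ge0$ of the form
$$\mu=\mathbf 1_{s_0}+\sum_{s,a}h(s,a)\big(P(\cdot\mid s,a)-\mathbf 1_s\big),\qquad h\ge0.$$
They form a polytope. It contains the final law of every plan of bounded duration, with $h$ counting expected visits. By truncation it contains the final law of every plan. Conversely, stop at $s$ or play $a$ with odds $\mu(s):h(s,a)$. The expected visit counts are the least nonnegative solution of the flow equations, so they are at most $\mu(s)+\sum_a h(s,a)$. Hence this rule stops almost surely, and its final law is at most $\mu$, and therefore equal to $\mu$. □

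In particular, a goal that can be met with probability arbitrarily close to one can be met almost surely.

### 2.2 Populations

Consider agents who move independently in one finite MDP with state set $\Omega$, all receiving the same action. A *configuration* $c\in\mathbb N^\Omega$ counts the agents in each state. A plan for a population gives a plan for any subpopulation, by simulating the missing agents. We can also give agents permanent colors by taking disjoint copies of the MDP.

**Lemma 2.2 ([4, Sections 3–6]).** *Let $\mathcal T$ be a family of subsets of $\Omega$. Consider the configurations from which some plan almost surely ends with its support contained in a member of $\mathcal T$. One can compute this set as a finite union of sets $\{c:c\le v\}$ with $v\in(\mathbb N\cup\{\infty\})^\Omega$.*

In [4] the target is a single absorbing state. To obtain the form above, add for each $Z\in\mathcal T$ an action that sends $Z$ to that target and every other state to a losing sink.

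Every subset of $\mathbb N^\Omega$ has finitely many minimal elements (Dickson's lemma). This gives the following.

**Observation 2.3.** *Let $W:\mathbb N^\Omega\to\mathbb R$ be nonincreasing and let $\lambda\in\mathbb R$. There are $K\ge1$ and $\eta>0$ such that, whenever $W(c)<\lambda$, some $c'\le c$ with at most $K$ agents has $W(c')\le\lambda-\eta$.*

## 3 The Model

Let $A$ be the set of alternatives. The *state* of an agent consists of its type, drawn from a fixed finite set, and its ranking of $A$. Let $Q$ be the set of states. When $a\in A$ is elected, the agents move independently according to a stochastic matrix $P_a$. Let $p$ be the smallest positive entry of these matrices. Our positive results hold for arbitrary stochastic matrices on a finite set $Q$.

A profile $s\in Q^n$ has an empirical distribution $x(s)\in\Delta(Q)$. The reward for electing $a$ in $s$ is $f_a(x(s))\in[0,1]$. We call the reward *computable Lipschitz* if we are given a Lipschitz constant $L$ for all the $f_a$, and an algorithm that evaluates them at rational points to any precision. Examples are the normalized Borda and maximin scores of the elected alternative, and the indicator that a favorite alternative is elected. We write $g_n(s)$ for the optimal long-run average reward from $s$.

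**Definition 3.1.** A *move from* $B\subseteq Q$ is a $B\times Q$ stochastic matrix $M$. It is *achievable* if, for every finite list of agents with initial states $q_i\in B$, some plan makes their final states independent with laws $M(q_i,\cdot)$.

We write $x\rightsquigarrow y$ if $y=xM$ for an achievable move $M$ from $\operatorname{supp}x$. We write $x\sim y$ if $x\rightsquigarrow y\rightsquigarrow x$.

Achievable moves are closed under products and restriction of rows. By Lemma 2.1 they are also closed under limits. Thus $\rightsquigarrow$ is reflexive, transitive and topologically closed. Corollary 4.2 will show that the demand for independence loses nothing in large electorates.

## 4 Achievable Moves

### 4.1 Conditioning on unlikely outcomes

The *table* of a run is the matrix whose $(q,q')$ entry is the fraction of the agents starting at $q$ who are now at $q'$.

Let $S_k(B)$ be the set of moves from $B$ for which the requirement of Definition 3.1 can be met within total variation distance $1/k$, with $k$ agents in each state of $B$. These sets are compact and decrease with $k$. By Lemma 2.1, their intersection is the set of achievable moves from $B$.

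**Lemma 4.1.** *Suppose that a population has at least $N$ agents in each state of $B$. Suppose also that, under some plan, the rows of the final table indexed by $B$ equal $M$ with probability at least $\theta$. Then $M\in S_k(B)$ provided that*
$$\sqrt{k\ln(2/\theta)/N}+|B|k^2/N\le1/k.$$

*Proof.* Truncate the plan so that it has bounded duration and the event has probability at least $\theta/2$. By random relabeling, make it symmetric among agents with the same initial state. Let $\mathbb P$ be the law of the history, and let $\mathbb Q$ be this law conditioned on the event. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\ln(2/\theta)$.

Form $\lfloor N/k\rfloor\ge N/(2k)$ disjoint groups, each with $k$ agents from every state of $B$. At each round, consider the divergence between the $\mathbb Q$-law and the $\mathbb P$-law of a group's next states, given the entire history and the current decision. Define the *cost* of the group as the $\mathbb Q$-expected sum of these divergences. Transitions under $\mathbb P$ are product measures, so by the chain rule the costs sum to at most $\mathrm{KL}(\mathbb Q\|\mathbb P)$. Some group therefore has cost at most $2k\ln(2/\theta)/N$.

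Define a plan for this group as follows. Draw each decision from $\mathbb Q$ given the history, and let the group move. Then simulate the other agents from $\mathbb Q$, given the history and the group's move. Stop if the history has $\mathbb Q$-probability zero.

The divergence of $\mathbb Q$ from the resulting law is exactly the group's cost. By Pinsker's inequality, their total variation distance is at most $\sqrt{k\ln(2/\theta)/N}$. Under $\mathbb Q$, symmetry makes the group's final states samples without replacement from the rows of $M$. Their law is within $|B|k^2/N$ of the product law. □

**Corollary 4.2.**

1. *Suppose that, along a sequence $N\to\infty$, plans take $N$ agents from empirical distribution $x_N$ to empirical distribution $y_N$ with probability at least $N^{-O(1)}$. If $x_N\to x$ and $y_N\to y$, then $x\rightsquigarrow y$.*
2. *Every achievable move extends to an achievable move from $Q$.*

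*Proof.* There are only polynomially many tables. For part 1, choose a most likely table that yields $y_N$. Apply Lemma 4.1 with $B=\operatorname{supp}x$, and pass to a convergent subsequence.

For part 2, put $N$ agents in every state and execute the move, ignoring agents outside its domain. With probability tending to one, the relevant rows of the table are within $N^{-1/3}$ of the move. Choose a most likely such table and argue as before with $B=Q$. □

Let $S$ be the set of achievable moves from $Q$. By part 2, $\{y:x\rightsquigarrow y\}=xS$.

### 4.2 Elementary moves

**Definition 4.3.** A move $M$ from $B$ is *free* if the following holds. Given finitely many agents starting in $B$, assign to each agent starting at $b$ any destination in $\operatorname{supp}M(b,\cdot)$. Then some plan almost surely ends with all agents at their destinations.

For $b\in B$, consider a *tagged* agent starting at $b$, together with $N$ *bystanders* in each state of $B$. Let $O^N_B(b)\subseteq\Delta(Q)$ be the set of final laws of the tagged agent under plans that almost surely return every bystander to its own initial state. Put $O_B(b)=\bigcap_N O^N_B(b)$. A $B\times B$ stochastic matrix is *serial* if each row $b$ lies in $O_B(b)$.

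The *elementary* moves are the matrices $P_a$, the free moves and the serial moves.

The sets $O_B^N(b)$ are compact, convex and decreasing in $N$, and they contain $\mathbf 1_b$. Free moves are achievable, by drawing the destinations independently. Serial moves are achievable, by tagging each agent in turn. Every deterministic achievable move is free.

It is convenient to color an agent by a *home* in $B$, so that its colored state lies in $\Omega=Q\times B$. A colored configuration is *returnable* if some plan almost surely brings all its agents home. A set $Z\subseteq\Omega$ is returnable if every configuration supported on $Z$ is.

**Lemma 4.4.** *For rational transition probabilities, the elementary moves form a computable finite union of rational polytopes.*

*Proof.* Whether a move is free depends only on its row supports, and is preserved when they shrink. It is decidable by Lemma 2.2, after coloring agents by their destinations. It remains to compute $O_B(b)$.

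Fix a payoff $\beta\in[0,1]^Q$ for the tagged agent's final state. Let $W(c,q)$ be its maximum expected payoff when it starts at $q$ and the bystanders, in colored configuration $c$, must be brought home almost surely. Set $W(c,q)=-1$ if $c$ is not returnable. This function is nonincreasing in $c$. Let $W(Z,q)$ be its infimum over configurations supported on $Z$. With $Z_0=\{(b',b'):b'\in B\}$, compactness gives
$$W(Z_0,b)=\max_{\mu\in O_B(b)}\mu\cdot\beta. \tag{1}$$

We compute $W$ by a finite stochastic game. Its positions are the pairs $(Z,q)$ with $Z$ returnable. Write $Za$ for the set of possible successors of $Z$ under $a$. The maximizer has three kinds of options.

- If $Z\subseteq Z_0$, stop and receive $\beta(q)$.
- If $Za$ is returnable, go to $(Za,q')$ with probability $P_a(q,q')$.
- Offer a set $\mathcal T$ of positions, from which the minimizer chooses the next one. This is allowed if, from every $(c,q)$ with $c$ supported on $Z$, some plan almost surely ends in a pair $(c',q')$ with $\operatorname{supp}c'\subseteq Z'$ for some $(Z',q')\in\mathcal T$.

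Infinite plays pay zero. The game is computable by Lemma 2.2, and its structure does not depend on $\beta$. Its value $U$ is the least nonnegative function that dominates the value of every option. The function $W$ has this domination property, so $U\le W$.

Suppose that $\delta=\max(W-U)>0$. Among the maximizers choose $(Z,q)$ with the largest value $\lambda=W(Z,q)$. Let $\mathcal T$ be the set of positions with $U>\lambda-\delta$. We show that $\mathcal T$ can be offered at $(Z,q)$, contradicting $U(Z,q)=\lambda-\delta$.

Start with $N$ bystanders in each state of $Z$ and follow an optimal plan. Let $\tau$ be the first time at which it stops, or elects an alternative that could lead to a pair with $W<\lambda$. Then $W(c_\tau,q_\tau)\ge\lambda$. Let $Y$ be the set of colored states holding at least $\sqrt N$ bystanders at time $\tau$. For large $N$ this set is returnable, since $c_\tau$ is returnable and there are finitely many sets. We claim that $(Y,q_\tau)\in\mathcal T$.

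If the plan stops, then $Y\subseteq Z_0$ and $\beta(q_\tau)\ge\lambda$, so the claim holds. Otherwise it elects some $a$. Let $W'$ be the next value of $W$. Conditionally on the history, optimality gives $\mathbb EW'\ge\lambda$. Observation 2.3 gives constants $K,\eta$, independent of $N$, such that $W'\le\lambda-\eta$ with probability at least $p^{K+1}$. Hence
$$\mathbb E(W'-\lambda)^+\ge\eta p^{K+1}.$$

With probability $1-o(1)$, every state of $Ya$ receives at least $p\sqrt N/2$ bystanders. Thus $Ya$ is returnable, and on this event $W'\le W(Ya,q_{\tau+1})+o(1)$. The errors are uniform over histories and there are finitely many positions. For large $N$ it follows that
$$\sum_{q'}P_a(q_\tau,q')\,W(Ya,q')\ge\lambda,$$
and that some possible successor has $W(Ya,q')>\lambda$. At that successor $W-U<\delta$, by the choice of $\lambda$. Hence $U(Y,q_\tau)>\lambda-\delta$, proving the claim.

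Now hide any fixed configuration on $Z$ at random among these bystanders, and simulate the rest. Each of its agents lies outside $Y$ at time $\tau$ with probability at most $|\Omega|/\sqrt N$. By Lemma 2.1, $\mathcal T$ can be offered. Therefore $U=W$.

Both players have optimal positional strategies [5]. So (1) is a maximum of minima of finitely many computable rational linear forms in $\beta$. Subdivide $[0,1]^Q$ into rational polytopes on which it is linear. The inequalities $\mu\cdot\beta\le U(Z_0,b)$, taken at their vertices $\beta$, define $O_B(b)$ inside $\Delta(Q)$. □

### 4.3 Moves close to the identity

A move close to the identity disturbs each agent with small probability. We show that the disturbance of one agent can be separated from that of all the others.

**Lemma 4.5.** *Let $E_j$ be achievable $B\times B$ matrices converging to $I$, with $\delta_j=1-E_j(b,b)>0$. Suppose that the law $E_j(b,\cdot)$, conditioned on leaving $b$, converges to $\mu$. Then $\mu\in O_B(b)$.*

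*Proof.* Fix $n$. We show that $\mu\in O_B^n(b)$. Put $\varepsilon_j=\max_{b'}(1-E_j(b',b'))$.

Apply Observation 2.3 to the maximum probability of bringing everyone home. Every nonreturnable configuration contains at most $K$ agents who cannot all be brought home with probability above $1-\eta_0$. Set $\eta=p^K\eta_0/K$.

Realize $E_j$ on $N$ agents per state, symmetrically among agents with the same initial state. An agent *fails* if it ends away from its initial state. It is *flagged* at the first time at which its conditional probability of failing, given the history and the current decision, is at least $\eta$. Let $T_i$ be this time for agent $i$. Every failing agent is flagged, at the latest when the plan stops.

Any set of agents, none of which was flagged before time $t$, is returnable at time $t$. Otherwise, take at most $K$ witnesses among them. Their last transitions had joint probability at least $p^K$. So at time $t-1$ one of them had failure probability at least $\eta$, a contradiction.

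We next bound the probability that two agents $i,l$ are both flagged. Let $\phi_i,\phi_l$ be their unconditional failure probabilities. The definition of flagging gives
$$\Pr[T_i<\infty]\le\phi_i/\eta,\qquad \Pr[T_i\le T_l<\infty]\le\Pr[T_i<\infty,\ l\text{ fails}]/\eta.$$
By symmetry, the indicator that $l$ fails can be replaced by the failing fraction among the agents other than $i$ who start where $l$ does. Final states are independent, so this fraction tends to $\phi_l$ as $N\to\infty$. Interchanging $i$ and $l$ and adding, we get
$$\Pr[i,l\text{ both flagged}]\le2\phi_i\phi_l/\eta^2+o(1).$$
Choose $N$ so large that this is at most $3\delta_j\varepsilon_j/\eta^2$ whenever $i$ starts at $b$.

Let one tagged agent and $n$ bystanders per state be real, and simulate the rest. Interrupt the plan as soon as a real bystander is flagged, before carrying out the current decision. If the tagged agent was not flagged earlier, bring all real agents home. Otherwise bring only the bystanders home.

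The bystanders now return almost surely. The tagged agent's final state can differ from that in the uninterrupted run only if both it and a real bystander are flagged in that run. Its final law is therefore within $3n|B|\delta_j\varepsilon_j/\eta^2=o(\delta_j)$ of $E_j(b,\cdot)$ in total variation.

Repeat this procedure until the tagged agent ends away from $b$. The resulting laws belong to the closed set $O_B^n(b)$ and converge to $\mu$. □

## 5 Reachable Distributions

Call $u:\Delta(Q)\to\mathbb R$ a *potential* if it is 1-Lipschitz and $u(xG)\le u(x)$ for every elementary move $G$ whose domain contains $\operatorname{supp}x$. We will prove that no achievable move can increase a potential. Throughout this section $u$ is a fixed potential.

We use the following standard fact. An idempotent stochastic matrix with a strictly positive stationary distribution is block diagonal, with identical positive rows within each block.

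### 5.1 Reduced distributions

**Definition 5.1.** A distribution $z$ with support $B$ is *reduced* if every achievable move $M$ from $B$ with $zM=z$ is a permutation of $B$.

**Lemma 5.2.**

1. *For every $x$ there is a reduced $z\sim x$ with $u(z)\le u(x)$.*
2. *Let $z$ be reduced, let $M$ be achievable from $\operatorname{supp}z$, and suppose $zM\rightsquigarrow z$. Then $MM'=I$ for some achievable $M'$. Moreover, $M$ is free and its rows have disjoint supports.*

*Proof.* For part 1, suppose that an achievable non-permutation $M$ from $\operatorname{supp}x$ fixes $x$. The limit $H=\lim_r M^{r\cdot|Q|!}$ is achievable, idempotent and fixes $x$. It is not the identity, since a stochastic matrix with a stochastic inverse is a permutation. So some block of $H$ has at least two states.

Let $\varphi$ collapse each block to one of its states. This move is free: apply $H$ until all agents are at the chosen states. We have $x\varphi H=x$. So $x\varphi\sim x$ has smaller support and no larger potential. Iterate.

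For part 2, choose an achievable $M''$ with $zMM''=z$. Then $\pi=MM''$ is a permutation. Its inverse is one of its powers, so we may take $M'=M''\pi^{-1}$. The identity $MM'=I$ forces the rows of $M$ to have disjoint supports. To reach prescribed destinations, apply $M$, and if some agent misses its destination, apply $M'$ and try again. □

The next lemma locates the beginning of an irreversible change.

**Lemma 5.3.** *Let $z$ be reduced, with $z\rightsquigarrow y$ and $y\not\rightsquigarrow z$. There are $v\sim z$, $a\in A$, and a sequence $y_j\to vP_a$ such that, for all $j$,*
$$z\rightsquigarrow y_{j+1}\rightsquigarrow y_j\rightsquigarrow y\quad\text{and}\quad y_j\not\rightsquigarrow z. \tag{2}$$

*Proof.* For a move $M$ from $B=\operatorname{supp}z$, define the continuous function
$$d(M)=\min_{Z\text{ returnable}}\ \sum_{(q,b)\notin Z}M(b,q).$$
If $M$ is achievable, then $d(M)=0$ exactly when $zM\rightsquigarrow z$. One direction is Lemma 5.2. For the other, independently give an agent at $q$ the home $b$ with probability $z(b)M(b,q)/(zM)(q)$, and bring everyone home.

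Write $y=zM^*$ with $M^*$ achievable, and fix $0<\sigma<p\,d(M^*)/2$. Realize $M^*$ on $N$ agents in $B$ whose empirical distribution tends to $z$. Let $M_t$ be the table at time $t$ and $a_t$ the elected alternative. An agent that can land outside $Z$ does so with probability at least $p$. Consequently, for every outcome,
$$d(M_{t+1})\le d(M_tP_{a_t})/p.$$

Let $\tau$ be the first time with $d(M_\tau P_{a_\tau})\ge\sigma$. Up to and including this time, $d(M_t)\le\sigma/p<d(M^*)/2$. With probability tending to one, the final table is within $N^{-1/3}$ of $M^*$, so that $\tau$ exists, and $M_{\tau+1}$ is within $N^{-1/3}$ of $M_\tau P_{a_\tau}$.

Within this event, choose a most likely joint value of $M_\tau$, $a_\tau$, $M_{\tau+1}$ and the final table. It has probability at least $N^{-O(1)}$. In particular, after some history with the chosen $M_{\tau+1}$, the chosen final table has conditional probability at least $N^{-O(1)}$. Pass to a subsequence on which $a_\tau=a$ and $M_\tau\to M$. Lemma 4.1 shows that $M$ is achievable, and Corollary 4.2 gives $zMP_a\rightsquigarrow y$. Also $d(M)\le\sigma/p$ and $d(MP_a)\ge\sigma$, so $zMP_a\not\rightsquigarrow z$.

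Repeat with $zMP_a$ in place of $y$, letting $\sigma$ tend to zero. Along a subsequence the alternative is constant, and the matrices $M$ converge to an achievable $M_\infty$ with $d(M_\infty)=0$. Take $v=zM_\infty$. □

A *copy* of $w$ is its image under a bijection from $\operatorname{supp}w$ to another set of states, where the bijection and its inverse are both achievable. Both are then free. So a copy $w'$ satisfies $w'\sim w$ and $u(w')=u(w)$, and it is reduced if $w$ is.

**Lemma 5.4.** *Let $z$ be reduced with support $B$. Suppose that $z\rightsquigarrow w_j\rightsquigarrow y_j$, that $y_j\to y_\infty\sim z$, and that $|\operatorname{supp}w_j|\le|B|$. Then, for large $j$, $w_j$ has a copy $zE_j$, where the $E_j$ are achievable $B\times B$ matrices converging to $I$.*

*Proof.* Write $w_j=zM_j$ with $M_j$ achievable. It suffices to treat subsequences on which $M_j$ converges to some $M$. Then $zM\rightsquigarrow z$, so the $|B|$ rows of $M$ have disjoint supports. For large $j$ these supports lie in $\operatorname{supp}w_j$, which has at most $|B|$ elements. Thus $M$ is a bijection onto $\operatorname{supp}w_j$. Its inverse is achievable by Lemma 5.2. Take $E_j=M_jM^{-1}$. □

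**Lemma 5.5.** *Let $z$ be reduced with support $B$. There are a linear function $\ell$ and a radius $0<r<\min_{b\in B}z(b)$ with the following properties on $\mathcal B=\{w\in\Delta(B):\|w-z\|\le r\}$.*

1. *If $w,w'\in\mathcal B$ and $w\rightsquigarrow w'$, then $\ell(w')\ge\ell(w)$.*
2. *For every $c>0$, every $w\in\mathcal B$, and every achievable $B\times B$ matrix $E\ne I$ sufficiently close to $I$, we have $(u-c\ell)(wE)<(u-c\ell)(w)$.*

*Proof.* Let $D_b$ consist of the laws in $O_B(b)$ supported on $B\setminus\{b\}$. Consider the compact set
$$\mathcal C=\{\mu-\mathbf 1_b:b\in B,\ \mu\in D_b\}.$$
Its convex hull does not contain zero. Otherwise, since each $D_b$ is convex, $\sum_b t_b(\mu_b-\mathbf 1_b)=0$ for nonnegative weights $t_b$ that are not all zero. For small $\sigma>0$, the rows $\mathbf 1_b+\sigma t_b(\mu_b-\mathbf 1_b)/z(b)$ would form a serial move that fixes $z$ and is not a permutation.

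Hence some linear $\ell$ is at least $1$ on $\mathcal C$. Let $\Pi$ be the group of achievable permutations of $B$ that fix $z$. Conjugating a plan by an element of $\Pi$ shows that $\mathcal C$ is $\Pi$-invariant. By averaging, we may take $\ell$ to be $\Pi$-invariant.

Let $E$ be achievable and close to $I$, and put $h=\sum_b w(b)(1-E(b,b))$. By Lemma 4.5 and compactness, each row with $E(b,b)<1$, conditioned on leaving $b$, is within $o(1)$ of $D_b$ as $E\to I$. Replace these conditional laws by nearest points of $D_b$. This gives a serial move $G$ with $\|wE-wG\|=o(h)$. Since $\ell(wG)\ge\ell(w)+h$ and $u(wG)\le u(w)$, we obtain
$$\ell(wE)-\ell(w)\ge(1-o(1))h,\qquad u(wE)-u(w)\le o(h), \tag{3}$$
uniformly in $w\in\Delta(B)$. If $w$ has support $B$ and $E\ne I$, then $h>0$. This proves part 2.

For part 1, write $w'=wM$ with $M$ achievable. As $r\to0$, every limit of such matrices fixes $z$, and so belongs to $\Pi$. For small enough $r$, therefore, $M=E\pi$ with $\pi\in\Pi$ and with $E$ achievable and close to $I$. Apply (3) and the invariance of $\ell$. □

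### 5.2 The structure theorem

**Definition 5.6.** A *violation* is a pair $(x,y)$ with $x\rightsquigarrow y$ and $u(x)<u(y)$. A reduced distribution $z$ is a *base for* $y$ if $(z,y)$ is a violation and
$$z\rightsquigarrow w\rightsquigarrow y,\ \ u(w)\le u(z)\quad\Longrightarrow\quad w\sim z,\ \ u(w)=u(z).$$

A copy of a base for $y$ is again a base for $y$.

**Lemma 5.7.**

1. *For every violation $(x,y)$ there is a base $z$ for $y$ with $x\rightsquigarrow z$ and $u(z)\le u(x)$.*
2. *If $z$ is a base for $y$, there is a sequence satisfying (2) such that $y_j\to y_\infty\sim z$ and $u(y_j)$ strictly decreases to $u(z)$.*

*Proof.* For part 1, consider the compact set of minimizers of $u$ on $\{w:x\rightsquigarrow w\rightsquigarrow y\}$. The minimizers reachable from any one of them form a nonempty compact set. By Zorn's lemma some such set is minimal under inclusion. Hence there is a minimizer to which every minimizer reachable from it can return. Reduce it by Lemma 5.2.

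For part 2, Lemma 5.2 shows that $u(v)\le u(z)$ whenever $v\sim z$. Thus $y\not\rightsquigarrow z$, and Lemma 5.3 applies. The limit $y_\infty=vP_a$ satisfies $z\rightsquigarrow y_\infty\rightsquigarrow y$ and $u(y_\infty)\le u(v)\le u(z)$. Since $z$ is a base, $y_\infty\sim z$ and $u(y_\infty)=u(z)$, while $u(y_j)>u(z)$ for all $j$. Pass to a subsequence. □

In the following statement, moves are padded with zero rows outside their domains.

**Theorem 5.8.** *For any finite family of stochastic matrices $(P_a)$ and any $x,y\in\Delta(Q)$, we have $x\rightsquigarrow y$ if and only if $y$ lies in the closure of*
$$\{xG_1\cdots G_t:\ t\ge0,\ G_1,\dots,G_t\text{ elementary}\}.$$

*Proof.* For the "if" direction, extend each $G_i$ to $\bar G_i\in S$ by Corollary 4.2. Then $xG_1\cdots G_t\le x\bar G_1\cdots\bar G_t$ entrywise. If the first vector is within $\varepsilon$ of a distribution, the second is within $2\varepsilon$ of that distribution. Now use the fact that $xS$ is closed.

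For the converse it suffices to show that no potential has a violation. Indeed,
$$u(w)=-\inf\|wG_1\cdots G_t-y\|$$
is a potential with $u(y)=0$, and $u(x)\ge u(y)$ is the desired conclusion.

Suppose, then, that some potential $u$ has a violation. Among all bases, for all distributions, choose a base $z$ whose support $B$ is largest. Take $\ell$, $r$ and $\mathcal B$ from Lemma 5.5.

Let $\hat y$ be a sufficiently late term of the sequence that Lemma 5.7 provides for $z$. Then $z\rightsquigarrow\hat y$ and $u(\hat y)>u(z)$. By Lemma 5.4, we can also ensure that every $w$ with $z\rightsquigarrow w\rightsquigarrow\hat y$ and $|\operatorname{supp}w|\le|B|$ has a copy in $\Delta(B)$ within $r/2$ of $z$.

Choose $c>0$ so small that $c(\ell(w)-\ell(z))<u(\hat y)-u(z)$ for all $w\in\mathcal B$. Let $w^*$ minimize $u-c\ell$ on the compact set
$$\mathcal P=\{w\in\mathcal B:z\rightsquigarrow w\rightsquigarrow\hat y\}.$$
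Since $z\in\mathcal P$, the choice of $c$ gives $u(w^*)<u(\hat y)$. So there is a base $z'$ for $\hat y$ with $w^*\rightsquigarrow z'$ and $u(z')\le u(w^*)$. By maximality, $|\operatorname{supp}z'|\le|B|$. Replacing $z'$ by a copy, we may assume that it has support $B$ and is within $r/2$ of $z$. Lemma 5.5 gives $\ell(z')\ge\ell(w^*)$. Thus $z'$ also minimizes $u-c\ell$ on $\mathcal P$.

Take the sequence $(y_j)$ that Lemma 5.7 provides for $z'$ and $\hat y$. Each pair $(y_{j+1},y_j)$ is a violation, so there are bases $w_j$ with
$$z'\rightsquigarrow y_{j+1}\rightsquigarrow w_j\rightsquigarrow y_j\rightsquigarrow\hat y.$$
Again $|\operatorname{supp}w_j|\le|B|$ by maximality. By Lemma 5.4, for large $j$ the base $w_j$ has a copy $z'E_j$, with $E_j$ achievable and $E_j\to I$. We have $E_j\ne I$ because $y_{j+1}\not\rightsquigarrow z'$.

For large $j$ this copy belongs to $\mathcal P$. By Lemma 5.5 its value of $u-c\ell$ is strictly smaller than that of $z'$, a contradiction. □

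**Corollary 5.9.** *Given rational transition probabilities and a rational $\varepsilon>0$, one can compute $k$ such that, for every $x$, the set $xS_k(Q)$ contains $xS$ and lies within distance $\varepsilon$ of it.*

*Proof.* Search for $k$ and $t$ with the following property: for all $x\in\Delta(Q)$ and $M\in S_k(Q)$, there are elementary $G_1,\dots,G_t$ with
$$\|xM-xG_1\cdots G_t\|<\varepsilon/2.$$
By Lemmas 2.1 and 4.4 this is a computable first-order sentence over the reals, so it is decidable by Tarski's theorem. If it holds, the first paragraph of the preceding proof gives the conclusion.

The search terminates. The pairs $(x,M)$ that admit such $G_1,\dots,G_t$ form open sets that increase with $t$. By Theorem 5.8 they cover the compact set $\Delta(Q)\times S$. So one of them contains this set, and hence contains $\Delta(Q)\times S_k(Q)$ for some $k$. □

## 6 The Long-Run Value

### 6.1 Lipschitz rewards

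For a nonempty word $w\in A^T$, let $F(y,w)$ be the average reward over the $T$ steps of the deterministic trajectory that starts at $y$ and follows $w$. Let $F^\infty(y,w)$ be the long-run average when $w$ is repeated forever.

Write $P_w$ for the product of the matrices along $w$, and put $H_w=\lim_r P_w^{r\cdot|Q|!}$. Then $F^\infty(y,w)=F(yH_w,w^{|Q|!})$. For rational transition probabilities $H_w$ is rational and computable. So for a computable Lipschitz reward, both $F$ and $F^\infty$ are computable and $L$-Lipschitz in $y$. Define
$$\overline g_T(x)=\max_{y\in xS,\ w\in A^T}F(y,w),\qquad \underline g_w(x)=\max_{y\in xS}F^\infty(y,w).$$
These functions are $L$-Lipschitz in $x$.

**Lemma 6.1.** *For every Lipschitz reward and every $x$, $\inf_T\overline g_T(x)=\sup_w\underline g_w(x)$.*

*Proof.* The set $xS$ is invariant under every $P_a$. Cutting a periodic trajectory into blocks of length $T$ gives $\underline g_w(x)\le\overline g_T(x)$.

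For the other direction, put $g=\inf_T\overline g_T(x)$. The deterministic trajectories $(y_t,a_t)_{t\ge0}$ in $xS$ form a compact space. Average the shifts of optimal $T$-step trajectories, extended arbitrarily, and take a weak limit. This gives a shift-invariant measure with mean reward at least $g$. Some ergodic component also has mean reward at least $g$.

The *overlap* of two distributions is the sum of their coordinatewise minima. Let $o_t(q,q')$ be the limit, as $T\to\infty$, of the overlap of rows $q$ and $q'$ of $P_{a_t}\cdots P_{a_T}$. This overlap is nondecreasing in $T$. By the ergodic theorem there are a trajectory and $\kappa>0$ with two properties:

- The average reward converges to a limit that is at least $g$.
- For infinitely many $t$, all positive entries of $y_t$ and $o_t$ are at least $\kappa$.

Among these times choose $t_1<t_2<\cdots$ such that the $y_{t_i}$ have a common support $B$ and converge to some $y^*$. Let $M_{ij}$ be the $B\times B$ transition matrix from time $t_i$ to time $t_j$. By Ramsey's theorem and diagonalization, we may assume that $M_{ij}\to H$ as $i\to\infty$, uniformly in $j>i$. Then $H^2=H$ and $y^*H=y^*$, with $y^*$ positive on $B$. Hence $H$ is block diagonal with identical positive rows in each block.

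For $q,q'$ in different blocks, $o_{t_i}(q,q')$ tends to zero. By the choice of the times, it equals zero for large $i$. So rows of $M_{ij}$ from different blocks have disjoint supports. Each row is positive on its own block, being close to $H$. It follows that $M=M_{ij}$ is exactly block diagonal, and so $MH=H$.

Therefore $M^r-H=M^{r-1}(M-H)$. Given $\varepsilon>0$, fix $i$ so large that, for all $j>i$ and $r\ge1$,
$$\|y_{t_i}M^r-y_{t_i}\|\le\|M-H\|+\|y_{t_i}H-y_{t_i}\|\le\varepsilon.$$
For $w=a_{t_i}\cdots a_{t_j-1}$ this gives $F^\infty(y_{t_i},w)\ge F(y_{t_i},w)-L\varepsilon$. As $j\to\infty$, the right side converges to at least $g-L\varepsilon$. □

Denote the common value in Lemma 6.1 by $g(x)$.

**Theorem 6.2.** *There is an algorithm that takes rational matrices $(P_a)$, a computable Lipschitz reward and a rational $\varepsilon>0$, and does the following.*

1. *It computes $g(x)$ within $\varepsilon$ for any rational $x\in\Delta(Q)$.*
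2. *It computes $n_0$ such that $|g_n(s)-g(x(s))|\le\varepsilon$ for all $n\ge n_0$ and all $s\in Q^n$.*

*Consequently, given the number of agents in each state, the unconstrained value $g_n(s)$ can be approximated within $\varepsilon$ in time $C+\mathrm{poly}(\log n)$, where $C$ does not depend on $n$ or $s$.*

*Proof.* It suffices to achieve error $O((L+1)\varepsilon)$ and then rescale $\varepsilon$.

For part 1, the sets $xS_k(Q)$ are semialgebraic. So Corollary 5.9 lets us compute finite approximations of $xS$ in Hausdorff distance. Hence $\overline g_T(x)$ and $\underline g_w(x)$ are computable. Search for $T$ and $w$ with $\overline g_T(x)-\underline g_w(x)<\varepsilon$. Lemma 6.1 guarantees success.

For part 2, put $x=x(s)$. We use the variance bound that the empirical distribution of $n$ independent agents has expected distance at most $\sqrt{|Q|/n}$ from its mean.

For the lower bound, realize any $M\in S$ and then repeat any word $w$. At each subsequent step the agents are independent, and their mean distribution follows the deterministic trajectory from $xM$. The first phase ends almost surely, so it does not affect the average. Thus
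$$g_n(s)\ge g(x)-L\sqrt{|Q|/n}.$$

For the upper bound, run part 1 on a finite $\varepsilon$-net of $\Delta(Q)$. This gives $T^*$ such that every $x$ has some $T\le T^*$ with $\overline g_T(x)\le g(x)+(2L+1)\varepsilon$. Take $k$ from Corollary 5.9.

Fix any policy and any time $t$. Add $\lceil\sqrt n\rceil$ agents to each initial state, and let the policy ignore them. There are at most $J=(2n+1)^{|Q|^2}$ possible tables at time $t$. Those of probability less than $\varepsilon/J$ have total probability at most $\varepsilon$. By Lemma 4.1, all the others lie in $S_k(Q)$ once $n$ exceeds a computable bound. This bound does not depend on $t$, $s$ or the policy.

If the table is $M$, the empirical distribution $x_t$ of the original agents is within $4|Q|\lceil\sqrt n\rceil/n$ of $xM$. So, for $n$ beyond a computable bound,
$$\mathbb E\operatorname{dist}(x_t,xS)\le4\varepsilon\qquad\text{for all }t.$$

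Compare the next $T$ rounds with the deterministic trajectory that starts at a nearest point of $xS$ and uses the same alternatives. Stochastic matrices do not increase distances, and each round adds expected error at most $\sqrt{|Q|/n}$. The expected average reward in these rounds is therefore at most
$$\overline g_T(x)+L\Big(4\varepsilon+T^*\sqrt{|Q|/n}\Big).$$
This holds for every $t$, so it bounds $g_n(s)$ and proves part 2.

For the last assertion, solve the finite MDP directly if $n<n_0$. Otherwise round $x(s)$ to a net on which $g$ has been precomputed. □

### 6.2 Condorcet consistency

An alternative is a *Condorcet winner* if it is preferred to each other alternative by a strict majority. A policy is *Condorcet-consistent* if it elects the Condorcet winner whenever there is one. For a given $n$, this axiom only restricts the available actions and causes no algorithmic difficulty [13]. In the limit the situation is different.

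**Theorem 6.3.** *Consider social choice MDPs with one type and rational transition probabilities, where the alternatives are part of the input. The number $n$ is a multiple of three, and the agents are initially split equally among three given rankings. In each of the following settings, no algorithm distinguishes instances whose optimal long-run value tends to $1$ from instances where its limit superior is at most $0.6$.*

1. *Policies must be Condorcet-consistent, and the reward indicates that a favorite alternative $a^*$ is elected.*
2. *Policies are unconstrained, and the reward indicates that the elected alternative is a Condorcet winner.*

*Proof.* It is undecidable whether a probabilistic automaton with rational probabilities accepts some word with probability greater than $1/2$ [14, 9]. Take such an automaton, with $\nu$ states.

The alternatives are $a^*,b,c_1,c_2,c_3$ and sufficiently many auxiliary ones. Associate a letter with each alternative other than $a^*$, using every letter. An agent's order of the auxiliary alternatives encodes its *memory*, which is an automaton state or one of $\bot$, *yes* and *no*.

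A third of the agents use each of the three rotations of $(c_1,c_2,c_3)$, and never change it. They rank these three alternatives first, followed by $a^*$, $b$ and the auxiliary alternatives. There are two exceptions. An agent with memory *yes* moves $a^*$ to the top. In setting 1 only, an agent with memory *no* moves $b$ to the top.

All memories start at the automaton's initial state. Put $h=1/(10^6\nu)$. When a letter is elected, an agent holding an automaton state follows the automaton with probability $h$, and otherwise moves to $\bot$. When $a^*$ is elected, accepting states become *yes*, other automaton states become *no*, and $\bot$ becomes one of the two by a fair coin. In all other cases rankings stay fixed.

Until $a^*$ is first elected, the cycle on $c_1,c_2,c_3$ ensures that there is no Condorcet winner. Afterwards the profile is frozen. In both settings, the optimal long-run reward from then on is $1$ if a strict majority holds *yes*, and $0$ if a strict majority holds *no*.

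If some word is accepted with probability greater than $1/2$, elect its letters and then $a^*$. Each agent independently ends at *yes* with a fixed probability greater than $1/2$. The value therefore tends to $1$.

Suppose there is no such word. Electing $a^*$ immediately, or never, earns zero. Otherwise let $v_t$ count the agents in each automaton state after $t$ letters, and let $\xi_t$ be its deviation from its conditional mean. Set $\xi_t=0$ once $a^*$ has been elected. The variance bound gives $\mathbb E\|\xi_t\|\le\sqrt{\nu nh^t}$, so
$$\mathbb E\sum_{t\ge1}\|\xi_t\|\le\sqrt n/999.$$

Along the deterministic trajectory of any word, the accepting states never hold more mass than the other automaton states. So when $a^*$ is elected, their lead is at most $\sum_t\|\xi_t\|$. By Markov's inequality this exceeds $\sqrt n/30$ with probability less than $0.04$.

With probability $1-o(1)$, at least $n/2$ agents move to $\bot$ at the first letter. The coins of the agents at $\bot$ then give *yes* a margin of at least $-\sqrt n/30$ with probability at most $0.52+o(1)$, by the central limit theorem. Hence the value is at most $0.56+o(1)$. □

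## 7 Discussion

**What observation adds.** By Theorem 5.8, observing a large finite electorate adds only free and serial moves to the mean-field dynamics. By Lemma 6.1 and the proof of Theorem 6.2, with a Lipschitz reward these moves are needed only in an initial phase. After that phase, a periodic agenda that ignores the ballots is nearly optimal.

**Complexity.** Our algorithm searches for matching upper and lower bounds, and we have no explicit bound on the length of the search. The qualitative problem is already EXPTIME-complete [8]. The complexity of approximating $g$, and the true rate of convergence in $n$, remain open.

**Deadlines.** Free and serial moves may take exponential time in $n$, although in the introductory example $O(n\log n)$ rounds suffice. It would be interesting to characterize the distributions reachable in polynomial time.

**Other axioms.** Our positive results use the fact that a plan for a population also works for every subpopulation. Pareto optimality breaks this, since removing agents can make a permitted alternative forbidden. We do not know whether the large-electorate value is computable under Pareto optimality or unanimity.
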